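\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\journal{~}

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Subsampled Davis--Kahan Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subsampled Davis--Kahan bound of Qing controls the error made when the eigenspace of a low-rank symmetric matrix is estimated from a Bernoulli sample of noisy columns. Its proof invokes the scalar and matrix Chernoff inequalities, Wedin's theorem and a variant of the Davis--Kahan theorem. This paper gives a proof of about one page that invokes none of them. The sampling step follows from a first-order differential inequality, and non-commutativity is handled by the fact that the exponential preserves the entrywise order of nonnegative matrices. The perturbation step needs only the optimality of the truncated singular value decomposition. The argument treats full and partial sampling together, gives the same constants with a smaller failure probability, and requires no condition on the noise level.
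\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
The Davis--Kahan theorem \cite{davis1970} bounds the rotation of an eigenspace when a symmetric matrix is perturbed. Wedin \cite{wedin1972} proved its counterpart for singular subspaces, and Yu, Wang and Samworth \cite{yu2015} gave a form that is convenient in statistics. For matrices too large to decompose, Qing \cite{qing2026} recently analyzed the estimator that keeps each column independently with probability $\alpha$ and returns the leading left singular vectors of what is kept. The main theorem of \cite{qing2026} shows that, for a low-rank signal and a large enough sample, this multiplies the Davis--Kahan bound by only $\sqrt{2/\alpha}$.

The difficulty lies in showing that the sample sees every direction of the target subspace. This is a lower bound on the least eigenvalue of a sum of independent rank-one matrices that need not commute. In \cite{qing2026} it is taken from Tropp's matrix Chernoff inequality \cite{tropp2012}, which rests on Lieb's concavity theorem. Other approaches to such sums also pass through general theorems on traces. Ahlswede and Winter \cite{ahlswede2002}, who introduced the trace exponential method, and Oliveira \cite{oliveira2010} use the Golden--Thompson inequality. Mackey et al.\ \cite{mackey2014} obtain differential inequalities for the trace exponential from exchangeable pairs and a mean value trace inequality. Tropp \cite{tropp2025}, whose work is closest to our sampling argument, treats randomly weighted sums by combining Stein's method with Stahl's theorem \cite{stahl2013}, formerly the BMV conjecture.

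The remaining step is deterministic. In \cite{qing2026} it uses Wedin's theorem when $\alpha<1$, which brings in a condition on the noise, and \cite{yu2015} when $\alpha=1$. For a signal of exactly low rank, a more direct route is known: Luo, Han and Zhang \cite[Theorems~2 and~5]{luo2021} bound the part of the signal that lies outside the estimated subspace. Their result can replace both perturbation theorems, but the resulting proof still depends on the matrix Chernoff inequality.

Here we remove that dependence. We differentiate the expected trace exponential and compare the sample with the same sample in which one given column is forced to be kept. This is the size-bias coupling used for scalar tail bounds in \cite{ghosh2011,arratia2015}. The two matrices being compared differ by a rank-one term, so in a suitable basis they can be compared entry by entry. That choice of basis was used by Katsnelson \cite{katsnelson2016} for the rank-one case of Stahl's theorem. Our contribution is to put these two devices together, which gives the required sampling bound, with its exact constant, in a few lines. For the deterministic step we write out the case of the argument of \cite{luo2021} that we need. The complete proof uses nothing beyond Markov's inequality and textbook facts about spectral and singular value decompositions.

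Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states the lemmas and the theorem. Section~\ref{sec:discussion} notes what they give in applications, and Section~\ref{sec:conclusion} concludes. The Appendix contains every proof in full.

\section{Problem Formulation}\label{sec:setup}
We work in the setting of \cite{qing2026}. The signal and the observation are the symmetric $p\times p$ matrices
\[
\Sigma=V\Lambda V^\top,\qquad \hat\Sigma=\Sigma+E,
\]
where $V\in\mathbb{R}^{p\times d}$ satisfies $V^\top V=I_d$, $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$, and $\delta:=\min_j|\lambda_j|>0$. The $\lambda_j$ may have either sign. We measure the noise by
\[
\varepsilon:=\min\{\sqrt d\,\|E\|_2,\ \|E\|_F\}.
\]

Fix $\alpha\in(0,1]$ and draw independent $\mathrm{Bernoulli}(\alpha)$ variables $\zeta_1,\dots,\zeta_p$. Let $S\in\mathbb{R}^{p\times n}$ consist of those columns of $I_p$ whose index $i$ has $\zeta_i=1$. The estimator $\hat V_H\in\mathbb{R}^{p\times d}$ is formed by $d$ leading left singular vectors of $H=\hat\Sigma S$, with ties broken arbitrarily. We use only one property of it, the optimality of the truncated singular value decomposition \cite{eckart1936,mirsky1960}: in both the spectral and the Frobenius norm,
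\begin{equation}\label{eq:svd}
\|H-\hat V_H\hat V_H^\top H\|\le\|H-M\|\qquad\text{whenever }\operatorname{rank}(M)\le d.
\end{equation}

Let $u_1^\top,\dots,u_p^\top$ be the rows of $V$, so that $\sum_i u_iu_i^\top=I_d$. Define
\[
Y:=V^\top SS^\top V=\sum_{i=1}^p\zeta_iu_iu_i^\top,\qquad R:=\max_i\|u_i\|_2^2,\qquad \mu:=\frac{pR}{d}.
\]
Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[htbp]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{llll}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$V$, $\hat V_H$ & Target basis and its estimate & $\alpha$, $n$ & Sampling probability, sample size\\
$\delta$, $\varepsilon$ & Signal strength, noise level & $Y$ & Gram matrix $V^\top SS^\top V$ of the sample\\
$R$ & Largest squared row norm of $V$ & $\mu$ & Incoherence parameter\\
$\|\cdot\|_2$ & Euclidean or spectral norm & $\|\cdot\|_F$ & Frobenius norm\\
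\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
The proof is organized around one number, $\lambda_{\min}(Y)$. The first two lemmas show that it is rarely small, and the third shows that it controls the error.

\subsection{Preliminary Lemmas}
The first lemma would be an identity if $A$ and $uu^\top$ commuted. It takes the place of the trace theorems mentioned in the Introduction.

\begin{lem}\label{lem:exp}
For every symmetric $A\in\mathbb{R}^{d\times d}$ and every $u\in\mathbb{R}^d$,
\[
u^\top e^{A-uu^\top}u\ \ge\ e^{-\|u\|_2^2}\,u^\top e^{A}u.
\]
\end{lem}

It leads directly to the sampling estimate.

\begin{lem}\label{lem:sample}
For every $\alpha\in(0,1]$,
\[
\mathbb{P}\bigl(\lambda_{\min}(Y)\le\alpha/2\bigr)\le d\,e^{-\alpha/(8R)}.
\]
\end{lem}

The last lemma holds for each fixed sample and for noise of any size. Its proof follows \cite{luo2021}.

\begin{lem}\label{lem:det}
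If $\lambda_{\min}(Y)\ge y>0$, then $n\ge d$ and some orthogonal $\hat O\in\mathbb{R}^{d\times d}$ satisfies
\[
\|\hat V_H\hat O-V\|_F\le\frac{2\sqrt2\,\varepsilon}{\delta\sqrt y}.
\]
\end{lem}

\subsection{Main Theorem}
Taking $y=1$ and $y=\alpha/2$ gives the two parts of the theorem.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{itemize}
\item For $\alpha=1$, there is always an orthogonal $\hat O\in\mathbb{R}^{d\times d}$ with
\[
\|\hat V_H\hat O-V\|_F\le\frac{2\sqrt2\,\min\{\sqrt d\,\|E\|_2,\|E\|_F\}}{\delta}.
\]
\item For $0<\alpha<1$ with $\alpha\ge16\mu d\log p/p$, there is an event of probability at least $1-dp^{-2}$ on which $n\ge d$ and some orthogonal $\hat O\in\mathbb{R}^{d\times d}$ satisfies
\[
\|\hat V_H\hat O-V\|_F\le\frac{4\min\{\sqrt d\,\|E\|_2,\|E\|_F\}}{\delta\sqrt\alpha}.
\]
\end{itemize}
\end{thm}

This contains \cite[Theorem~3.4]{qing2026}. That theorem has the same two error bounds, but its second part also assumes $\alpha\ge8(\|E\|_2/\delta)^2$ and gives probability $1-p^{-2d}-dp^{-2}$.

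\begin{rem}[On what has been simplified]
The matrix Chernoff inequality, and Lieb's theorem behind it, are replaced by the entrywise comparison \eqref{eq:entrywise} and the differential inequality \eqref{eq:ode}. Wedin's theorem, the use of Weyl's inequality to check its gap condition, and the separate appeal to \cite{yu2015} are replaced by \eqref{eq:svd} and the triangle inequality \eqref{eq:triangle}. Two further steps of \cite{qing2026} disappear. No scalar Chernoff bound for $n$ is needed, because $\lambda_{\min}(Y)>0$ forces $n\ge d$. The singular vectors of $\Sigma S$ are never introduced, so they need not be aligned with $V$.
\end{rem}

\begin{rem}[On the noise condition]
Dropping this condition is what lets one lemma cover both parts of the theorem. As a strengthening it is modest. When the condition fails, $4\sqrt d\,\|E\|_2/(\delta\sqrt\alpha)$ exceeds the trivial bound $\sqrt{2d}$, so only the Frobenius term can give new information.
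\end{rem}

\begin{rem}[On the origin of the lemmas]
We claim no novelty for the three inequalities themselves. Lemma~\ref{lem:sample} is a case of \cite[Remark~5.3]{tropp2012}, and Lemma~\ref{lem:det} follows from \cite[Theorem~5]{luo2021}. Lemma~\ref{lem:exp} can be deduced from \cite{stahl2013,katsnelson2016} by differentiating $s\mapsto\tr e^{A-suu^\top}$, which is the Laplace transform of a positive measure on $[0,\|u\|_2^2]$. The proofs in the Appendix rely on none of these results.
\end{rem}

\section{Practical Implications}\label{sec:discussion}
The event $\{\lambda_{\min}(Y)>\alpha/2\}$ involves neither $\Lambda$ nor $E$. One sample therefore serves simultaneously for all signals with the same column space and for all noise matrices, including those that depend on the sample.

As an example, take the stochastic block model signal $\Sigma=\rho ZB_0Z^\top$. Here $\rho>0$, $B_0$ is symmetric and invertible, and $Z\in\{0,1\}^{p\times d}$ records membership in $d$ communities, the smallest of size $p_{\min}\ge1$. The matrix $V$ equals $Z(Z^\top Z)^{-1/2}$ up to an orthogonal factor, so $R=1/p_{\min}$. The only hypothesis of Theorem~\ref{thm:main} then reads $\alpha p_{\min}\ge16\log p$: each community should contribute at least $16\log p$ columns on average. The resulting subspace bound is the input to the clustering analysis in \cite[Section~4.1]{qing2026}.

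\section{Conclusion}\label{sec:conclusion}
The subsampled Davis--Kahan bound can be proved at full strength without general matrix concentration inequalities or $\sin\Theta$ theorems. Two features of the problem make this possible. Each sampled column changes $Y$ by a rank-one matrix, so exponentials can be compared entrywise. The signal has rank exactly $d$, so its sampled columns are a competitor in the best rank-$d$ approximation of $H$.

\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}
\begin{proof}
Assume $r:=\|u\|_2^2>0$, as otherwise both sides vanish. Put $q_1=u/\sqrt r$. Choose an orthonormal basis $q_2,\dots,q_d$ of $u^\perp$ that diagonalizes the quadratic form of $A$ restricted to $u^\perp$, with signs such that $q_1^\top Aq_j\ge0$ for $j\ge2$. In the basis $q_1,\dots,q_d$, all off-diagonal entries of $A$ are nonnegative and $uu^\top=\diag(r,0,\dots,0)$. Hence, for large $c$,
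\begin{equation}\label{eq:entrywise}
A+cI_d-uu^\top\ \ge\ A+cI_d-rI_d\ \ge\ 0\qquad\text{entry by entry}.
\end{equation}
An entrywise inequality between nonnegative matrices passes to their powers, and so to their exponential series. Compare the $(1,1)$ entries of the two exponentials and multiply by $re^{-c}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
Let $Y_i=u_iu_i^\top+\sum_{j\ne i}\zeta_ju_ju_j^\top$, which is independent of $\zeta_i$. For $t>0$,
\[
u_i^\top e^{-tY_i}u_i\ \ge\ e^{-tR}\,u_i^\top e^{-tY}u_i .
\]
Indeed, if $\zeta_i=1$ then $Y_i=Y$, and if $\zeta_i=0$ we apply Lemma~\ref{lem:exp} with $A=-tY$ and $u=\sqrt t\,u_i$.

Let $F(t)=\mathbb{E}\tr e^{-tY}$. The expectation is a finite sum, so $-F'(t)=\mathbb{E}\tr(Ye^{-tY})$. Expanding $Y$ and conditioning the $i$-th term on $\zeta_i=1$ gives
\begin{equation}\label{eq:ode}
-F'(t)=\sum_i\mathbb{E}\bigl[\zeta_i\,u_i^\top e^{-tY}u_i\bigr]
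=\alpha\sum_i\mathbb{E}\bigl[u_i^\top e^{-tY_i}u_i\bigr]
\ge\alpha e^{-tR}\sum_i\mathbb{E}\bigl[u_i^\top e^{-tY}u_i\bigr]
=\alpha e^{-tR}F(t),
\end{equation}
where the last step uses $\sum_iu_iu_i^\top=I_d$. Thus $(\log F)'(t)\le-\alpha e^{-tR}\le-\alpha(1-tR)$. Since $F(0)=d$, integration yields $F(t)\le d\exp(-\alpha t+\alpha Rt^2/2)$.

If $\lambda_{\min}(Y)\le\alpha/2$, then $\tr e^{-tY}\ge e^{-\alpha t/2}$. Markov's inequality with $t=1/(2R)$ therefore gives
\[
\mathbb{P}\bigl(\lambda_{\min}(Y)\le\alpha/2\bigr)\le e^{\alpha t/2}F(t)\le d\exp\Bigl(-\frac{\alpha t}{2}+\frac{\alpha Rt^2}{2}\Bigr)=d\,e^{-\alpha/(8R)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:det}}
\begin{proof}
We have $n\ge\operatorname{rank}(Y)=d$. Let $Q=I_p-\hat V_H\hat V_H^\top$. Taking $M=\Sigma S$ in \eqref{eq:svd} gives $\|QH\|\le\|ES\|$, so in both the spectral and the Frobenius norm
\begin{equation}\label{eq:triangle}
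\|Q\Sigma S\|\le\|QH\|+\|QES\|\le2\|E\|.
\end{equation}
As $Q\Sigma S$ has rank at most $d$, these two bounds give $\|Q\Sigma S\|_F\le2\varepsilon$. Since $\Lambda Y\Lambda\succeq y\Lambda^2\succeq y\delta^2I_d$ in the semidefinite order,
\[
y\delta^2\|QV\|_F^2\le\tr\bigl(QV\Lambda Y\Lambda V^\top Q\bigr)=\|Q\Sigma S\|_F^2\le4\varepsilon^2 .
\]
Finally, take a singular value decomposition $\hat V_H^\top V=O_1\diag(c_1,\dots,c_d)O_2^\top$, in which $0\le c_j\le1$, and make the usual choice $\hat O=O_1O_2^\top$. Then
\[
\|\hat V_H\hat O-V\|_F^2=2\sum_j(1-c_j)\le2\sum_j(1-c_j^2)=2\|QV\|_F^2\le\frac{8\varepsilon^2}{y\delta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\alpha=1$, then $Y=I_d$, and we apply Lemma~\ref{lem:det} with $y=1$. Otherwise the hypothesis says that $\alpha\ge16R\log p$. By Lemma~\ref{lem:sample}, $\lambda_{\min}(Y)>\alpha/2$ with probability at least $1-dp^{-2}$. On this event, apply Lemma~\ref{lem:det} with $y=\alpha/2$.
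\end{proof}

\end{document}
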